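\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{\Gamma}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{A Short Analysis of Satisficing Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisficing Thompson sampling looks for an action that is good enough, which pays off when the best action would take too long to find. Russo, Tse and Van Roy bounded its information ratio and discounted regret in the infinitely-armed bandit with noisy observations. We give a simpler proof of their theorem. It rests on one estimate: if a fraction $\delta$ of the actions are good enough, then the algorithm tries a new action in period $t$ with probability at most $1/(1+\delta t)$. The logarithm in the information ratio bound then appears directly as a power series. Every assertion of the theorem is recovered, and the bound on the information ratio improves by a factor of more than four.
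\end{abstract}

\section{Introduction}

Consider a service that suggests items from a vast catalog to a customer who may leave at any time. It cannot hope to find the customer's favorite item, but it may soon find one that the customer likes. Because feedback is noisy, the service may be unsure whether it has already done so, and it goes on trying new items from time to time. Each new item is one more candidate to evaluate. To bound the cost of learning, one has to understand how fast this list of candidates grows.

\citet{rtv2017} introduced satisficing Thompson sampling (STS), a variant of Thompson sampling \citep{thompson1933}, for problems of this kind. Their main guarantee for the algorithm \citep[Theorem 5]{rtv2017} concerns the infinitely-armed bandit with noisy observations. It says that STS eventually plays an $\epsilon$-optimal action, bounds the entropy of the first such action and the associated information ratio, and deduces a bound on discounted regret. Three of the five lemmas in its proof deal with the list of candidates. A limiting argument shows that the list eventually contains a good action. A stopping-time argument with a tuned cutoff bounds its expected length. An integral comparison, ending in a numerical evaluation, averages that bound over time.

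We replace these three lemmas with one. STS tries a new action in period $t$ with exactly the probability $u_t$ that it has not yet played a good action. The inequality $u_t-u_{t+1}\ge\delta u_t^2$ already occurs in \citep{rtv2017}, where it serves only to show that $u_t\to0$. Our observation is that it also controls the length of the list. Taking reciprocals gives $u_t\le1/(1+\delta t)$, so the discounted average length is at most $1/\delta$ times the Taylor series of $\log\frac{1}{1-\alpha^2}$, where $\alpha$ is the discount factor. We also bound the single-period information ratio with one weighted Cauchy--Schwarz inequality, which treats old and new actions together.

The framework, including the use of Pinsker's inequality and Cauchy--Schwarz to compare regret with information, is due to \citet{rv2016}. The general discounted regret bound and the entropy calculation are from \citep{rtv2017}, and we include their proofs for completeness. Solving a quadratic recursion by taking reciprocals is a standard device, familiar from the analysis of gradient descent \citep{nesterov2004}. The closest later work is by \citet{rv2022}, who treat the same bandit problem with an averaged form of the information ratio and add a lower bound on regret. Our upper bound covers that form too. \citet{lu2021} draw on their analysis for many-armed bandits, and other learning targets are studied in \citep{dong2018,arumugam2021,xu2026}. Algorithms designed specifically for infinitely many arms appear in \citep{berry1997,wang2009,bonald2013}. We have not seen the present argument in this literature.

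\section{Problem Formulation}\label{sec:model}

We use the model of \citep{rtv2017}. In period $t=0,1,\ldots$, an agent plays an action $A_t$, sees the outcome $Y_{t,A_t}$, and earns $R_{t,A_t}$, where $R_{t,a}=R(Y_{t,a})$. Given an unknown parameter $\theta$, the vectors $Y_t=(Y_{t,a})_a$ are iid, and $Y_\infty$ denotes one further copy. The action $A_t$ is a function of the history $\F_t=(A_s,Y_{s,A_s})_{s<t}$ and of a random seed $\xi$, which is independent of $\theta$ and the outcome vectors. Let $R^*=\sup_a\E[R(Y_{\infty,a})\mid\theta]$. For $\alpha\in[0,1)$, the expected discounted regret is
\[
\mathrm{Regret}(\alpha)=\E\left[\sum_{t=0}^\infty\alpha^t(R^*-R_{t,A_t})\right].
\]
Discounted sums of rewards are assumed to be absolutely integrable, as they are when rewards are bounded.

In the \emph{infinitely-armed bandit with noisy observations}, the actions are $1,2,\ldots$ and rewards lie in $[0,1]$. The parameter $\theta=(\theta_1,\theta_2,\ldots)$ lists the mean rewards, which are iid under a prior with support $[0,1]$. In particular $R^*=1$. The law of $Y_{t,a}$ depends on $\theta$ only through $\theta_a$, by the same rule for every $a$. Fix $\epsilon\in(0,1)$, call action $a$ \emph{good} if $\theta_a\ge1-\epsilon$, and set
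\[
\delta=\Prob(\theta_a\ge1-\epsilon)\in(0,1).
\]
Our bounds decrease in $\delta$, so they also hold if $\delta$ is defined with a strict inequality. Both versions occur in \citep{rtv2017}.

We write $\Prob_t$ and $\E_t$ for probability and expectation given $\F_t$.

\section{The Algorithm}

In each period, STS draws $\hat\theta$ from the posterior distribution of $\theta$. It replays the earliest tried action that is within $\epsilon$ of optimal under $\hat\theta$, if there is one. In the infinitely-armed bandit $\sup_a\hat\theta_a=1$, so this is the earliest tried action with $\hat\theta_a\ge1-\epsilon$. If there is none, STS tries a new action.

As in \citep{rtv2017}, new actions are taken in an order determined by $\xi$. We number the actions in that order. This changes none of the quantities studied below, because the actions are iid and the numbering is known given $\xi$. The actions tried before period $t$ are then $1,\ldots,K_t$, where $K_0=0$ and $K_t\le t$. The algorithm becomes:
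\begin{enumerate}
\item Draw $\hat\theta$ from the posterior.
\item Play the least $a\le K_t$ with $\hat\theta_a\ge1-\epsilon$, or play $K_t+1$ if there is no such $a$.
\end{enumerate}

Given $(\xi,\theta)$, the likelihood of a history is a function of $\xi$ times a function of the means of the tried actions. Bayes' rule therefore gives two facts under $\Prob_t$:
\begin{enumerate}
\item[(F1)] The seed $\xi$, and hence $A_t$, is independent of $(\theta,Y_t)$.
\item[(F2)] The means $(\theta_a)_{a>K_t}$ are iid from the prior and independent of $(\theta_a)_{a\le K_t}$.
\end{enumerate}

{\bf Probability matching:} Let $N=\min\{a:\theta_a\ge1-\epsilon\}$ be the first good action. It is geometric with parameter $\delta$ and independent of $\xi$. Put
\[
p_a=\Prob_t(N=a),\qquad q_a=\Prob_t(A_t=a),\qquad Q_t=\Prob_t(N>K_t),
\]
suppressing $t$ in the first two. The description of the algorithm and (F2) give
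\begin{equation}\label{eq:match}
q_a=p_a\quad(a\le K_t),\qquad q_{K_t+1}=Q_t,\qquad p_{K_t+1}=\delta Q_t.
\end{equation}
So STS matches the posterior of $N$ on the old actions and oversamples the next new action by a factor of exactly $1/\delta$.

\section{A General Regret Bound}

\subsection{Notation}

Entropy, mutual information and Kullback--Leibler divergence are written $\Ent$, $\I$ and $\D$, and logarithms are natural. Mutual information computed under $\Prob_t$ is written $\I_t$. Apart from the basic identities relating these quantities, we need only Pinsker's inequality \citep{cover2006}, in the form
\begin{equation}\label{eq:pinsker}
\D(P\,\|\,P')\ge2\left(\int f\,dP-\int f\,dP'\right)^2\qquad\text{for measurable $f$ with values in $[0,1]$.}
\end{equation}

\subsection{Regret and the Information Ratio}

Let $\tilde A$ be a random benchmark action and let $\tilde R=R(Y_{\infty,\tilde A})$. The shortfall, information gain and information ratio in period $t$ are
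\[
\Delta_t=\E_t[\tilde R-R_{t,A_t}],\qquad G_t=\I_t(\tilde A;Y_{t,A_t}\mid\xi),\qquad\Gamma_t=\Delta_t^2/G_t,
\]
with $0/0=0$. The discounted information ratio is
\[
\bG=(1-\alpha^2)\sum_{t=0}^\infty\alpha^{2t}\,\E[\Gamma_t].
\]
The next result is Theorem 3 of \citep{rtv2017}. Appendix \ref{app:general} gives the proof.

\begin{thm}\label{thm:general}
For any policy and any benchmark $\tilde A$ for which $\bG$ and $\Ent(\tilde A\mid\xi)$ are finite,
\[
\mathrm{Regret}(\alpha)\le\frac{\E[R^*-\tilde R]}{1-\alpha}+\sqrt{\frac{\bG\,\Ent(\tilde A\mid\xi)}{1-\alpha^2}}.
\]
\end{thm}

The first term is the price of aiming at $\tilde A$ rather than at the optimum, and the second is the price of learning $\tilde A$.

\section{Information Ratio Analysis with Noisy Observations}

We now state the main result, whose benchmark is the first good action that STS plays. It is proved in Appendix \ref{app:main}.

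\begin{thm}\label{thm:main}
Run STS with tolerance $\epsilon\in(0,1)$ on the infinitely-armed bandit with noisy observations, and let $\tau=\inf\{t:\theta_{A_t}\ge1-\epsilon\}$. Then $\tau$ is finite almost surely. For $\tilde A=A_\tau$ and every $\alpha\in[0,1)$,
\[
\Ent(\tilde A\mid\xi)\le1+\log\frac1\delta
\qquad\text{and}\qquad
\bG\le\frac1{2\delta}\left(1+\log\frac1{1-\alpha^2}\right).
\]
Consequently,
\[
\mathrm{Regret}(\alpha)\le\frac{\epsilon}{1-\alpha}+\sqrt{\frac{\left(1+\log\frac1{1-\alpha^2}\right)\left(1+\log\frac1\delta\right)}{2\delta\,(1-\alpha^2)}}.
\]
\end{thm}

Theorem 5 of \citep{rtv2017} makes the same assertions with the information ratio bound
\[
6+\frac4\delta+\frac2\delta\log\frac1{1-\alpha^2}
\]
and the corresponding regret bound. This expression is more than four times ours, so Theorem \ref{thm:main} implies their theorem in full.

The proof has two steps. The first shows that a new action is tried in period $t$ with probability at most $1/(1+\delta t)$. The second shows that $\Gamma_t\le(K_t+1/\delta)/2$: each old action contributes $1/2$ to the bound, and the new action contributes $1/(2\delta)$.

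\section{Conclusion}

Under STS, the chance of trying a new action equals the chance that a new action is still needed. One recursion for this probability therefore shows both that the search succeeds and that it involves few actions, whatever the noise. It would be interesting to find a similar recursion for dependent actions, where the posterior of an untried action changes as the agent learns.

\begin{thebibliography}{13}

\bibitem[Arumugam and Van~Roy(2021)]{arumugam2021}
D.~Arumugam and B.~Van~Roy.
\newblock Deciding what to learn: A rate-distortion approach.
\newblock In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Berry et~al.(1997)]{berry1997}
D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp.
\newblock Bandit problems with infinitely many arms.
\newblock \emph{The Annals of Statistics}, 25(5):2103--2116, 1997.

\bibitem[Bonald and Proutiere(2013)]{bonald2013}
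T.~Bonald and A.~Proutiere.
\newblock Two-target algorithms for infinite-armed bandits with Bernoulli rewards.
\newblock In \emph{Advances in Neural Information Processing Systems 26}, pages 2184--2192, 2013.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\newblock \emph{Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[Dong and Van~Roy(2018)]{dong2018}
S.~Dong and B.~Van~Roy.
\newblock An information-theoretic analysis for Thompson sampling with many actions.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, pages 4157--4165, 2018.

\bibitem[Lu et~al.(2021)]{lu2021}
X.~Lu, B.~Van~Roy, V.~Dwaracherla, M.~Ibrahimi, I.~Osband, and Z.~Wen.
\newblock Reinforcement learning, bit by bit.
\newblock arXiv:2103.04047, 2021.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\newblock \emph{Introductory Lectures on Convex Optimization}.
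\newblock Kluwer, 2004.

\bibitem[Russo and Van~Roy(2016)]{rv2016}
D.~Russo and B.~Van~Roy.
\newblock An information-theoretic analysis of Thompson sampling.
\newblock \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem[Russo and Van~Roy(2022)]{rv2022}
D.~Russo and B.~Van~Roy.
\newblock Satisficing in time-sensitive bandit learning.
\newblock \emph{Mathematics of Operations Research}, 47(4):2815--2839, 2022. arXiv:1803.02855.

\bibitem[Russo et~al.(2017)]{rtv2017}
D.~Russo, D.~Tse, and B.~Van~Roy.
\newblock Time-sensitive bandit learning and satisficing Thompson sampling.
\newblock arXiv:1704.09028, 2017.

\bibitem[Thompson(1933)]{thompson1933}
W.~R. Thompson.
\newblock On the likelihood that one unknown probability exceeds another in view of the evidence of two samples.
\newblock \emph{Biometrika}, 25(3/4):285--294, 1933.

\bibitem[Wang et~al.(2009)]{wang2009}
Y.~Wang, J.-Y. Audibert, and R.~Munos.
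\newblock Algorithms for infinitely many-armed bandits.
\newblock In \emph{Advances in Neural Information Processing Systems 21}, pages 1729--1736, 2009.

\bibitem[Xu et~al.(2026)]{xu2026}
W.~Xu, Y.~Zhu, and B.~Van~Roy.
\newblock An information-theoretic definition for open-ended learning.
\newblock arXiv:2606.08369, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:general}: The General Regret Bound}\label{app:general}

\begin{proof}
Since $(\xi,\F_t)$ determines $A_t$, we have $\E[G_t]=\Ent(\tilde A\mid\xi,\F_t)-\Ent(\tilde A\mid\xi,\F_{t+1})$. Telescoping gives $\sum_t\E[G_t]\le\Ent(\tilde A\mid\xi)$. By Cauchy--Schwarz,
\[
\sum_t\alpha^t\,\E[\Delta_t]
\le\sum_t\E\sqrt{\alpha^{2t}\Gamma_tG_t}
\le\sqrt{\sum_t\alpha^{2t}\E[\Gamma_t]}\,\sqrt{\sum_t\E[G_t]}
\le\sqrt{\frac{\bG\,\Ent(\tilde A\mid\xi)}{1-\alpha^2}}.
\]
The left side equals $\mathrm{Regret}(\alpha)-\E[R^*-\tilde R]/(1-\alpha)$.
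\end{proof}

\section{Proof of Theorem \ref{thm:main}: The Bandit with Noisy Observations}\label{app:main}

Because actions are tried in order, $\tau\ge t$ if and only if $N>K_t$, and $\tau=t$ if and only if $A_t=N=K_t+1$. By \eqref{eq:match}, the number $u_t=\E[Q_t]$ therefore has two meanings:
\begin{equation}\label{eq:two}
u_t=\Prob(\tau\ge t)=\Prob(A_t=K_t+1).
\end{equation}

\begin{lemma}\label{lem:tail}
For every $t\ge0$, $u_t\le1/(1+\delta t)$.
\end{lemma}

\begin{proof}
By (F1), $A_t$ and $N$ are independent under $\Prob_t$, so $\Prob_t(\tau=t)=q_{K_t+1}\,p_{K_t+1}=\delta Q_t^2$. Take expectations, and use Jensen's inequality and $u_t\ge u_{t+1}$:
\[
u_t-u_{t+1}=\delta\,\E[Q_t^2]\ge\delta u_t^2\ge\delta u_tu_{t+1}.
\]
Each $u_t$ is at least $\Prob(N>t)>0$. Dividing by $u_tu_{t+1}$ gives $1/u_{t+1}\ge1/u_t+\delta$, and the claim follows from $u_0=1$.
\end{proof}

In particular, almost surely $\tau<\infty$ and $\tilde A=N$. We turn to the information ratio in a single period.

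\begin{lemma}\label{lem:ratio}
For every $t\ge0$, $\Gamma_t\le(K_t+1/\delta)/2$.
\end{lemma}

\begin{proof}
Sums over $a$ run over the actions $a\le K_t+1$ with $q_a>0$. By \eqref{eq:match}, these also have $p_a>0$. Put
\[
d_a=\E_t[\theta_a\mid N=a]-\E_t[\theta_a].
\]
By (F2), $\theta_N$ has the same posterior mean given $N>K_t$ as given $N=K_t+1$, namely the prior mean of a good action. So \eqref{eq:match} gives $\E_t[\tilde R]=\E_t[\theta_N]=\sum_aq_a\E_t[\theta_a\mid N=a]$. By (F1), conditioning on $\xi$ fixes $A_t$ and leaves the posterior law of $(\theta,Y_t)$ unchanged. Hence $\E_t[R_{t,A_t}]=\sum_aq_a\E_t[\theta_a]$, and
\begin{equation}\label{eq:sums}
\Delta_t=\sum_aq_ad_a,\qquad G_t=\sum_aq_a\,\I_t(N;Y_{t,a}).
\end{equation}
Next,
\[
\I_t(N;Y_{t,a})=\sum_{b\ge1}p_b\,\D\big(\Prob_t(Y_{t,a}\in\cdot\mid N=b)\,\big\|\,\Prob_t(Y_{t,a}\in\cdot)\big)\ge2p_ad_a^2.
\]
Here we kept the term $b=a$ and applied \eqref{eq:pinsker} with $f=R$, noting that $\E_t[R_{t,a}\mid\theta]=\theta_a$ and that $N$ is a function of $\theta$. Finally, Cauchy--Schwarz and \eqref{eq:match} give
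\[
\Delta_t^2\le\left(\sum_a\frac{q_a}{p_a}\right)\left(\sum_aq_ap_ad_a^2\right)\le\left(K_t+\frac1\delta\right)\frac{G_t}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have already shown that $\tau<\infty$ and $\tilde A=N$ almost surely. Let $\beta=\alpha^2$. By \eqref{eq:two}, $\E[K_t]=\sum_{s<t}u_s$. By Lemma \ref{lem:tail} and $\delta\le1$, we have $u_s\le1/(\delta(s+1))$. Therefore
\[
(1-\beta)\sum_{t=0}^\infty\beta^t\,\E[K_t]
=\sum_{s=0}^\infty\beta^{s+1}u_s
\le\frac1\delta\sum_{s=0}^\infty\frac{\beta^{s+1}}{s+1}
=\frac1\delta\log\frac1{1-\beta},
\]
and Lemma \ref{lem:ratio} yields the bound on $\bG$. Since $N$ is geometric and independent of $\xi$,
\[
\Ent(\tilde A\mid\xi)=-\E\log\left(\delta(1-\delta)^{N-1}\right)
=\log\frac1\delta+\frac{1-\delta}{\delta}\log\left(1+\frac{\delta}{1-\delta}\right)
\le\log\frac1\delta+1.
\]
The regret bound follows from Theorem \ref{thm:general}, because $\E[R^*-\tilde R]=1-\E[\theta_N]\le\epsilon$.
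\end{proof}

{\bf The averaged information ratio:} In \citep{rv2022}, the benchmark is $N$ and $\E[\Gamma_t]$ is replaced by $(\E[\Delta_t])^2/\I(N;(A_t,Y_{t,A_t})\mid\F_t)$. By (F1) and \eqref{eq:sums}, the denominator equals $\E[G_t]$. By Cauchy--Schwarz, $(\E[\Delta_t])^2\le\E[\Gamma_t]\,\E[G_t]$. The bound on $\bG$ in Theorem \ref{thm:main} thus holds under that definition as well.

\end{document}
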